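\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\stitle}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fd}{\lfloor d/2\rfloor}
\newcommand{\cd}{\lceil d/2\rceil}
\newcommand{\Alg}{\textsc{EnumerateLevel}}

\title{Enumerating $k$-Sets at a Fixed Quantile in Almost Output-Linear Time, for Generic Points in Any Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression quantile leaves a prescribed fraction of the observations below it, and these observations form a $k$-set. Shetiya, Hasan, Asudeh and Das used this fact to solve planar quantile regression by enumerating $k$-sets, and they asked for an efficient enumeration in higher dimensions. From dimension four on, the known output-sensitive bounds can exceed the size of the output by a power of $n$. We remove this polynomial loss for every fixed quantile. Fix $d\ge2$ and $0<\tau\le1/2$, and let $\tau n\le k\le(1-\tau)n$. Given $n$ points in general position in $\R^d$ with $s$ $k$-sets, our deterministic algorithm lists the $k$-sets, each as a record of constant size, in $s\cdot2^{O(\sqrt{\log n})}$ arithmetic operations. It builds the $k$-level of the dual arrangement within the same bound. The analysis rests on a new combinatorial theorem: under the same assumptions, the levels within any distance $w\ge1$ of level $k$ have at most $w\,s\cdot2^{O(\sqrt{\log n})}$ vertices in total. For arbitrary $k\le n/2$, the time bound holds with $s+n^{\fd}k^{\cd-1}$ in place of $s$.
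\end{abstract}

\section{Introduction}

Quantile regression ({\em QR}) fits a hyperplane to $n$ points in $\R^d$ by minimizing an asymmetrically weighted sum of absolute residuals~\cite{KB}. At quantile $\tau$, about $k=\tau n$ points lie below an optimal fit. A set of $k$ points that a hyperplane separates from the others is called a {\em $k$-set}. Shetiya, Hasan, Asudeh and Das~\cite{SHAD} solve planar QR by visiting all $k$-sets and evaluating the objective from the coordinate sums of each one. They leave the efficient enumeration of $k$-sets in higher dimensions as an open problem.

QR itself is convex, and in fixed dimension it can be solved in linear time without enumeration~\cite{Zemel}. Enumeration matters most for its nonconvex relatives. Two examples are fitting a hyperplane under orthogonal absolute errors, and two-means clustering with prescribed cluster sizes. In dual form, the task is to construct the $k$-level of a hyperplane arrangement, a basic problem of computational geometry.

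The largest possible number of $k$-sets is unknown. For $k=n/2$ it lies between $n^{d-1}2^{\Omega(\sqrt{\log n})}$ and $O(n^{d-c_d})$ for a constant $c_d>0$~\cite{Toth,Rubin}. The natural goal is therefore a running time proportional to the output. We reach this goal up to a factor $n^{o(1)}$, for points in general position, in every fixed dimension and at every fixed quantile.

\subsection{Prior Work}

Table~\ref{tab:prior} lists output-sensitive bounds for constructing a $k$-level with $f$ faces. These algorithms walk along the edges of the level and find each new vertex by ray shooting in a dynamic intersection of halfspaces. Such a query is cheap for $d\le3$, and the logarithmic factors in the plane have since been reduced~\cite{HP}. For $d=4$ the cost is already about $n^{1/3}$ per face, and the exponent tends to $1$ as $d$ grows. One can instead use general trade-offs for ray shooting among hyperplanes~\cite{AM93}, which give roughly $(nf)^{d/(d+1)}+f$ operations for a middle level. This still loses a power of $n$ when $f$ is close to $n^{d-1}$, the average size of a level. Reverse search~\cite{AF} lists the $k$-sets at a polynomial cost for each one.

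\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|}
\hline
Dimension & Time & Source\\\hline
$d=2$ & $O(n\log n+f\log^2n)$ & \cite{EW}\\\hline
$d=3$ & $O(n\log f+f^{1+\varepsilon})$ & \cite{AM95,Chan96}\\\hline
$d\ge4$ & $O\big(n\log f+(nf)^{1-1/(\fd+1)+\varepsilon}+f\,n^{1-2/(\fd+1)+\varepsilon}\big)$ & \cite{AM95,Chan96}\\\hline
\end{tabular}
\caption{Earlier output-sensitive constructions of a $k$-level with $f$ faces.}
\label{tab:prior}
\end{table}

A second family of algorithms subdivides space and discards the parts that cannot meet the level. It includes the randomized constructions of Agarwal, de Berg, Matou\v{s}ek and Schwarzkopf~\cite{ABMS} and the deterministic recursion of Chan, Cheng and Zheng~\cite[Section 5]{CCZ}. Their running times are stated in terms of worst-case bounds on levels. Our algorithm has the same outline as that of~\cite{CCZ}. The difficulty in making it output-sensitive is that a coarse subdivision also pays for all nearby levels, which might be far more complex than the requested one. In the plane, nearby levels can be compared by a charging argument of Chan~\cite{Chan05}.

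There is a further gap between faces and $k$-sets. For $d\le3$ their numbers satisfy linear relations~\cite{AW}. For $d\ge4$ we know of no earlier result showing, for each individual point set, that a middle level has only $n^{o(1)}$ faces per $k$-set.

\subsection{Our Technical Contributions}

Throughout, $d\ge2$ is fixed and the points are in general position. We write $O^*(X)$ for $X\cdot2^{O(\sqrt{\log n})}$.

The first contribution is a packing bound (Lemma~\ref{lem:pack}). It says that a middle level contains few $k$-sets that pairwise differ in more than $\delta$ points. Up to logarithmic factors, their number is at most a $\delta^{-(d-1)}$ fraction of the size of the level. This is an analogue, for a single level, of the packing bound for a whole arrangement~\cite{Welzl}.

The second contribution is a combinatorial theorem (Theorems~\ref{thm:belt} and~\ref{thm:main}). At a fixed quantile, the average size of the levels in any window centered at $k$ is at most $O^*(s)$, where $s$ is the number of $k$-sets. Thus consecutive levels have the same size up to a factor $n^{o(1)}$, and a level has only $n^{o(1)}$ faces per $k$-set.

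The third contribution is the deterministic algorithm \Alg{} and its analysis (Theorems~\ref{thm:alg} and~\ref{thm:main}). At a fixed quantile it is optimal on every input in general position, up to the factor $2^{O(\sqrt{\log n})}$. The time bound is new for $d\ge4$, and it uses no upper bound or conjecture for the $k$-set problem. Table~\ref{tab:ours} summarizes the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|c|}
\hline
Range of $k$ & Quantity & Bound & Theorem\\\hline
$\tau n\le k\le(1-\tau)n$, & Enumeration time & $O^*(s)$ & \ref{thm:main}\\\cline{2-4}
$\tau>0$ fixed & Vertices of levels $k-w,\dots,k+w$ & $O^*(ws)$, $w\ge1$ & \ref{thm:main}\\\hline
$1\le k\le n/2$ & Enumeration time & $O^*(s+n^{\fd}k^{\cd-1})$ & \ref{thm:alg}\\\hline
\end{tabular}
\caption{Our bounds for $n$ points in general position with $s$ $k$-sets, in fixed dimension $d$.}
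\label{tab:ours}
\end{table}

\section{Preliminaries}

\subsection{Running Example}

Take the points $t_1=(0,0)$, $t_2=(1,3)$, $t_3=(2,1)$ and $t_4=(4,4)$, and let $k=2$. Three pairs can be the set of points below a line: $\{t_1,t_2\}$, $\{t_1,t_3\}$ and $\{t_3,t_4\}$. We call them the {\em lower} $2$-sets. A fourth $2$-set, $\{t_2,t_4\}$, can only be cut off from above. The four $2$-sets have the distinct coordinate sums $(1,3)$, $(2,1)$, $(6,5)$ and $(5,7)$. We will use such sums to recognize a $k$-set without listing its members.

\subsection{Problem Definition}

\stitle{Dataset:} The input consists of $n>d$ points in $\R^d$ in {\em general position}. This means that no $d+1$ of them lie on a hyperplane and no $d$ of them lie on a vertical hyperplane.

\stitle{Output:} Each $k$-set must be reported once, by a record of constant size. The record gives a hyperplane through $d$ data points and one of its open sides. It also says which of those $d$ points are to be added to the points on that side. Finally, it contains the coordinate sum of the $k$-set, which is the aggregate used in~\cite{SHAD}.

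\stitle{Model:} We count arithmetic operations and comparisons on a real RAM. Constants may depend on $d$, and on $\tau$ where it appears. Logarithms are binary.

\subsection{Other Useful Notations}

\stitle{Dual space:} A point $p$ corresponds to the hyperplane $z_d=p_d-\sum_{i<d}p_iz_i$. Let $H$ be the set of these hyperplanes. Any $d$ of them meet in exactly one point, called a {\em vertex}, and no point lies on more than $d$ of them. A {\em line} of $H$ is the intersection of $d-1$ of them. A {\em cell} is a connected component of $\R^d\setminus\bigcup H$.

\stitle{Level and distance:} Let $B(z)$ be the set of hyperplanes of $H$ strictly below $z$. Put
\[
\lambda(z)=|B(z)|,\qquad \dist(y,z)=|B(y)\mathbin{\triangle}B(z)|.
\]
We call $\lambda(z)$ the {\em level} of $z$. For $G\subseteq H$, the distance $\dist_G$ counts only hyperplanes of $G$. We use the following elementary properties.
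\begin{itemize}
\item The distance satisfies the triangle inequality, and $|\lambda(y)-\lambda(z)|\le\dist(y,z)$.
\item If $z$ lies on the segment $yx$, then $\dist(y,z)\le\dist(y,x)$.
\item If $y$ is sufficiently close to $z$, then $B(y)$ consists of $B(z)$ and at most $d$ further hyperplanes.
\item Every point $z$ is at distance $|\lambda(z)-k|$ from some cell of level $k$. To reach one, pass to a generic point just beneath $z$ and then move vertically.
\end{itemize}

\stitle{Counting parameters:} The cells of level $k$ correspond to the lower $k$-sets. Let $s_k$ be their number. Every $k$-set is a lower $k$-set of the data or of its reflection in the last coordinate. Let $v_j$ be the number of vertices of level $j$. The vertices of the cells of level $k$ are those with $k-d\le\lambda\le k$, and their number is
\[
f_k=v_{k-d}+\dots+v_k.
\]
Every cell has a vertex, so $1\le s_k\le2^df_k$. The {\em $k$-level} is the graph of the $k$-th smallest of the $n$ affine functions defining $H$. All its vertices are counted by $f_k$, so it has $O(f_k)$ faces. We also put
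\[
\gamma_k=s_k^{1/(d+1)}f_k^{\,d/(d+1)},\qquad T=n^{\fd}k^{\cd-1}.
\]

\stitle{Standard tools:} Simplices are closed and $d$-dimensional. In Facts~\ref{f:cut} and~\ref{f:shallow} they may be unbounded. A hyperplane {\em crosses} a simplex if it meets its interior. A hyperplane that meets a bounded simplex without crossing it contains one of its corners, so $H$ has at most $d(d+1)$ such hyperplanes. In the following facts, $G\subseteq H$ and $m=|G|$.

\begin{fact}[Zone theorem~\cite{ESS}]\label{f:zone}
The cells of $G$ whose closures meet a given hyperplane have $O(m^{d-1})$ vertices in total.
\end{fact}

\begin{fact}[Cuttings~\cite{Chazelle}]\label{f:cut}
For $t\ge1$, one can subdivide $\R^d$ into $O(t^d)$ simplices, each crossed by at most $m/t$ hyperplanes of $G$, in deterministic time $O(mt^{d-1})$.
\end{fact}

\begin{fact}[Shallow cuttings~\cite{Mat92}]\label{f:shallow}
There is a constant $\alpha=\alpha(d)\in(0,1)$ with the following property. For $2\le t\le m^\alpha$, the points with at most $2m/t$ hyperplanes of $G$ below them can be covered by $O(t^{\fd})$ simplices with disjoint interiors, each crossed by at most $m/t$ hyperplanes of $G$. The simplices can be found in deterministic time $O(m\log t)$.
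\end{fact}

\begin{fact}[Approximations~\cite{Mat95}]\label{f:approx}
Call a subset of $G$ a range if it is $G\cap(B(y)\mathbin{\triangle}B(z))$ for two points $y,z$, or if it consists of the hyperplanes crossing a simplex. For $0<\varepsilon\le1/2$, one can find in deterministic time $m\,\varepsilon^{-O(1)}$ a set $Q\subseteq G$ of size $\varepsilon^{-O(1)}$ such that every range $X$ satisfies
$\big|\,|X\cap Q|/|Q|-|X|/m\,\big|\le\varepsilon$.
\end{fact}

Fix a bounded simplex $\Omega$ that has all vertices of $H$ in its interior and whose facets have generic offsets.\footnote{The offsets are infinitely large symbolic parameters, so $\Omega$ need not be computed. All coordinates that arise are rational functions of these parameters. Their degrees grow by a constant factor in each of at most $\sqrt{\log n}$ stages. Symbolic arithmetic therefore costs a factor $2^{O(\sqrt{\log n})}$, which our bounds absorb.} For $R\subseteq H$, let $\mathcal T(R)$ be the bottom-vertex triangulation of the arrangement of $R$ inside $\Omega$. In it, each face is coned from its lexicographically smallest vertex over its triangulated boundary.

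\begin{fact}[Bottom-vertex triangulations~\cite{CF,Mat92}]\label{f:tri}
Each simplex $\sigma$ that occurs in some $\mathcal T(R)$ has a defining set $\operatorname{def}(\sigma)$ of $O(1)$ hyperplanes. We have $\sigma\in\mathcal T(R)$ exactly when $\operatorname{def}(\sigma)\subseteq R$ and no hyperplane of $R$ crosses $\sigma$. Moreover, for any set $V$ of vertices, $\mathcal T(R)$ has $O(|V|)$ simplices with all corners in $V$.
\end{fact}

The last assertion holds because a simplex is determined by a flag of faces that starts at one of its corners, and only $O(1)$ flags start at a given vertex.

\section{Packing the $k$-Sets}

Fix $1\le k\le n/2$. Call a vertex {\em low} if its level is less than $k-d$, {\em high} if its level exceeds $k$, and {\em middle} otherwise. There are $f_k$ middle vertices. All points sufficiently near a low vertex have level less than $k$, and all points sufficiently near a high vertex have level greater than $k$. The proofs for this section and the next are in Appendix~\ref{app:proofs}.

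\subsection{Passages through the Level}

A {\em passage} is a segment of a line of $H$ that joins a low vertex to a high vertex and has only middle vertices in its interior. Every segment of a line of $H$ that joins a low vertex to a high vertex contains a passage. Let $g_k$ be the number of passages.

Many lines may touch a single cell of level $k$, so $f_k$ is not obviously controlled by $s_k$. Passages are easier to control. A long passage uses many middle vertices. A short passage can be charged to a cell of level $k$ in a randomly thinned arrangement.

\begin{lemma}\label{lem:pass}
$g_k=O(\gamma_k)$.
\end{lemma}

\subsection{Few $k$-Sets Are Far Apart}

Every point of level $k$ has low vertices a little below it and high vertices a little above it. Even in a sparse random sample of $H$, a nearby path of edges joins the two kinds. This path must contain a middle vertex or a passage. Since the sample is likely to retain one of these objects, there must be many of them nearby.

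\begin{lemma}\label{lem:local}
There is a constant $C_0=C_0(d)$ with the following property. Let $x$ lie in a cell of level $k$. Let $\rho$ be an integer with $C_0\log n\le\rho\le k$, and put $p=C_0(\log n)/\rho$. If the ball $\{y:\dist(x,y)\le2\rho\}$ contains $g(x)$ passages and $f(x)$ middle vertices, then
\[
g(x)\,p^{d-1}+f(x)\,p^d\ge\tfrac12.
\]
\end{lemma}

Summing over disjoint balls gives the packing bound.

\begin{lemma}\label{lem:pack}
Let $8C_0\log n\le\delta\le4k$. A family of cells of level $k$ with pairwise distances greater than $\delta$ has $O(\gamma_k\log^dn/\delta^{d-1})$ members.
\end{lemma}

\section{\Alg: An Output-Sensitive Algorithm}

\subsection{Subdividing a Simplex}

An ordinary cutting reduces the number of hyperplanes in a simplex by a factor $r$ and produces $O(r^d)$ pieces. We also need few pieces near the boundary of the simplex. The next lemma obtains this by the two-step sampling method of Chazelle and Friedman~\cite{CF}, following Matou\v{s}ek's use of it for shallow cuttings~\cite{Mat92}.

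\begin{lemma}\label{lem:cut}
Let $r\ge2$ and $\delta\ge2d(d+1)$. Let $G\subseteq H$ have at most $r\delta$ members, and let $\Delta\subseteq\Omega$ be a simplex. In deterministic time $\delta\,r^{O(1)}$, one can subdivide $\Delta$ into $O(r^d)$ simplices such that:
\begin{enumerate}
\item each of them meets at most $\delta$ hyperplanes of $G$;
\item only $O(r^{d-1})$ of them contain a point $y$ with $\dist_G(y,z)\le3\delta$ for some $z\in\partial\Delta$.
\end{enumerate}
\end{lemma}

\subsection{The Algorithm}

We describe a construction that covers all vertices with $|\lambda-k|\le w$, where $1\le k\le n/2$ and $d\le w\le k+d$. The algorithm uses $w=d$. Larger values of $w$ serve the combinatorial theorem. We may assume that $n$ exceeds a constant. Put
\[
r=2^{\lceil\sqrt{\log n}\rceil},\qquad \delta_i=n/r^i,\qquad c=2/\alpha,
\]
where $\alpha$ comes from Fact~\ref{f:shallow}. Let $L$ be the largest index with $\delta_L\ge\max(w,r^c)$. Then
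\begin{equation}\label{eq:L}
L\le\sqrt{\log n},\qquad \delta_L\le w\,r^{c+1}.
\end{equation}

Stage $i$ is a family $\Xi_i$ of simplices with disjoint interiors, starting from $\Xi_0=\{\Omega\}$. Each $\Delta\in\Xi_i$ stores the list $H_\Delta$ of hyperplanes that meet it, and $|H_\Delta|\le\delta_i$. It also stores the number $b_\Delta$ of hyperplanes strictly below all of $\Delta$, and the sum of the corresponding data points. For $i<L$, its children are formed by the first rule that applies.
\begin{itemize}
\item[(a)] If $|H_\Delta|\le\delta_{i+1}$, the only child is $\Delta$.
\item[(b)] If $\delta_{i+1}\ge k+w+d$, apply Fact~\ref{f:shallow} to $H_\Delta$ with $t=2|H_\Delta|/\delta_{i+1}$. Intersect the resulting simplices with $\Delta$ and triangulate the full-dimensional intersections.
\item[(c)] Otherwise, apply Lemma~\ref{lem:cut} with $G=H_\Delta$ and $\delta=\delta_{i+1}$.
\end{itemize}
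The data of each child $\Delta'$ are found by scanning $H_\Delta$. All levels in $\Delta'$ lie in the interval $[b_{\Delta'},\,b_{\Delta'}+|H_{\Delta'}|]$. We keep $\Delta'$ in $\Xi_{i+1}$ if this interval meets $[k-w,k+w]$. In the last stage we examine all $d$-subsets of each list. Appendix~\ref{app:code} gives the pseudocode.

For the analysis, mark one point in each cell of a maximal packing of level $k$. Few simplices contain a marked point, by Lemma~\ref{lem:pack}. In any other simplex, every kept child is close to a marked point outside the simplex, and hence close to its boundary. A similar division into interior and boundary cases is used to bound the complexity of many cells~\cite{CEGSW}. Here the packing bound and the boundary bound have the same exponent $d-1$, so the loss that accumulates is only a constant factor per stage.

\begin{lemma}\label{lem:stages}
The stages $\Xi_0,\dots,\Xi_L$ are built in $O^*(T+\gamma_k)$ time. The simplices of $\Xi_L$ cover every vertex with $|\lambda-k|\le w$, and
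\[
|\Xi_L|\,\delta_L^{d-1}=O^*(T+\gamma_k).
\]
\end{lemma}

\subsection{Main Results}

Lemma~\ref{lem:stages} bounds $f_k$ in terms of $\gamma_k$, in which $f_k$ appears with an exponent less than one. Solving this inequality removes $f_k$ from the bound.

\begin{theorem}\label{thm:belt}
Fix $d\ge2$. For $n$ points in general position in $\R^d$, $1\le k\le n/2$ and $1\le w\le k+d$,
\[
\sum_{|j-k|\le w}v_j\ \le\ w\,\big(s_k+n^{\fd}k^{\cd-1}\big)\,2^{O(\sqrt{\log n})}.
\]
\end{theorem}

\begin{theorem}\label{thm:alg}
Fix $d\ge2$. Given $n$ points in general position in $\R^d$ and $1\le k\le n/2$, \Alg{} lists the lower $k$-sets and constructs the $k$-level, with all incidences between its faces, in deterministic time
\[
\big(s_k+n^{\fd}k^{\cd-1}\big)\,2^{O(\sqrt{\log n})}.
\]
All $k$-sets can be listed within the same bound, with their total number $s$ in place of $s_k$.
\end{theorem}

At a fixed quantile, the additive term is absorbed by the output.

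\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $0<\tau\le1/2$. Consider $n$ points in general position in $\R^d$, let $\tau n\le k\le(1-\tau)n$, and let $s\ge s_k$ be the number of $k$-sets.
\begin{enumerate}
\item The $k$-sets can be listed, and the $k$-level constructed, in deterministic time $s\cdot2^{O(\sqrt{\log n})}=s^{1+o(1)}$.
\item For every $w\ge1$, both $\sum_{|j-k|\le w}v_j$ and $\sum_{|j-k|\le w}s_j$ are at most $w\,s_k\cdot2^{O(\sqrt{\log n})}$.
\end{enumerate}
\end{theorem}

The algorithm also returns every middle vertex with the number and the sum of the points below it. These are the aggregates from which~\cite{SHAD} evaluates the QR objective. Their scan of the level therefore extends to every fixed dimension at almost linear cost in the number of $k$-sets. The same scan handles nonconvex objectives.

\begin{corollary}\label{cor:app}
Under the assumptions of Theorem~\ref{thm:main}, the following can be found in deterministic time $s^{1+o(1)}$:
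\begin{enumerate}
\item an optimal two-means clustering with cluster sizes $k$ and $n-k$;
\item for $k=\lfloor n/2\rfloor$, a hyperplane minimizing the sum of Euclidean distances to the points.
\end{enumerate}
\end{corollary}

\section{Final remarks}

For points in general position in fixed dimension, the $k$-sets at a fixed quantile can be listed in time almost linear in their number. Any future improvement of the worst-case bound on that number will apply to \Alg{} without a change to the algorithm.

Two questions remain. First, we do not know whether the factor $2^{O(\sqrt{\log n})}$ can be made polylogarithmic in every dimension, either in the running time or in the combinatorial bound. Second, our bound is not almost linear in the output when $k$ is small. The additive term in Theorem~\ref{thm:belt} cannot simply be dropped, since a cyclic polytope has only $n$ $1$-sets and $\Theta(n^{\fd})$ facets. Constructing levels in time almost linear in $n$ and their size, for all $k$, would include the output-sensitive convex hull problem, which we do not address.

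\appendix
\section*{Appendix}

\section{Proofs of Theorems and Lemmas}\label{app:proofs}

A {\em $p$-sample} of a set contains each element independently with probability $p$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:pass}]
Let $D\ge1$ be an integer. Call a passage {\em short} if its interior contains at most $D$ vertices, and {\em long} otherwise. Passages on the same line have disjoint interiors, and each vertex lies on $d$ lines. Hence there are at most $df_k/D$ long passages.

Choose a linear function $u$ that is not constant on any line of $H$. The {\em start} of a passage is its endpoint with the smaller value of $u$. Suppose that $R\subseteq H$ contains the $d$ hyperplanes through a vertex $v$. Each of the $d$ lines through $v$ has a ray on which $u$ increases. These rays span one of the $2^d$ orthants at $v$. Let $C_R(v)$ be the cell of $R$ that is incident to $v$ and lies in this orthant. Then $v$ is the unique minimizer of $u$ on the closure of $C_R(v)$. In particular, distinct vertices give distinct cells.

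Let $R$ be a $q$-sample of $H$, where $q=1/(D+1)$. Call a short passage {\em selected} if $R$ contains the $d$ hyperplanes through its start and no other hyperplane through an interior vertex of the passage. This happens with probability at least $q^d(1-q)^D\ge q^d/e$.

A selected passage with start $v$ lies in the closure of $C_R(v)$. This cell therefore has points arbitrarily near a low vertex and points arbitrarily near a high vertex. Since it is open and convex, it contains a generic segment from a point of level less than $k$ to a point of level greater than $k$. Along this segment the level changes by one at a time. So $C_R(v)$ contains a cell of $H$ of level $k$.

At most $s_k$ cells of $R$ contain such a cell, and a vertex is the start of at most $d$ passages. Thus at most $ds_k$ passages are selected, for every $R$. Taking expectations bounds the number of short passages by $ed(D+1)^ds_k$. Altogether,
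\[
g_k\le df_k/D+ed(D+1)^ds_k.
\]
Take $D=\lceil(f_k/s_k)^{1/(d+1)}\rceil$. Since $f_k/s_k\ge2^{-d}$, both terms are $O(\gamma_k)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:local}]
Take $C_0\ge8d$, so that $\rho\ge8d$. Let $R$ be a $p$-sample of $H$. There are at most $(n+1)^d$ sets $B(y)$, and so at most $(n+1)^{2d}$ symmetric differences of two such sets. A difference with more than $\rho/4$ elements is missed by $R$ with probability at most $e^{-p\rho/4}$. Also $pn\ge2C_0\log n$. If $C_0$ is large enough, then with probability at least $1/2$ we have $|R|\ge d$ and $R$ meets every such difference. Fix a sample with these two properties.

Two points in the same cell of $R$ are at distance at most $\rho/4$. Two points in the closure of that cell are therefore at distance at most $\rho/4+2d\le\rho/2$.

Move $x$ within its cell so that its vertical line meets the hyperplanes of $H$ one at a time. This does not change the ball. Because $\rho\le k\le n/2$, this line has points $x^-$ and $x^+$ in cells of levels $k-\rho$ and $k+\rho$. Let $U$ be the union of the closures of the cells of $R$ that the segment $x^-x^+$ traverses. Every point of $U$ is at distance at most $3\rho/2$ from $x$.

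Since $|R|\ge d$, each of these closed cells is a pointed polyhedron. Its graph of vertices and bounded edges is therefore nonempty and connected. Consecutive cells share a facet, and hence a vertex. So $U$ contains a path of edges of the arrangement of $R$ from a vertex of the first cell to a vertex of the last cell. The first vertex has level at most $k-\rho/2<k-d$ and is low. The last has level at least $k+\rho/2$ and is high.

If some edge of the path has a middle endpoint, then the ball contains a middle vertex whose $d$ hyperplanes all belong to $R$. Otherwise, some edge of the path joins a low vertex to a high vertex. In that case the ball contains a passage whose line is defined by $d-1$ hyperplanes of $R$. One of these two events thus occurs with probability at least $1/2$. By the union bound, that probability is at most $f(x)p^d+g(x)p^{d-1}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pack}]
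Let the family have $N$ members. Put $\rho=\lfloor\delta/4\rfloor$, which satisfies $C_0\log n\le\rho\le k$. The balls of radius $2\rho$ around the members are disjoint. Summing Lemma~\ref{lem:local} over them gives
\[
N\le2g_kp^{d-1}+2f_kp^d,\qquad p=O(\log n/\delta).
\]
We also have $N\le s_k$. Therefore
\[
N\delta^{d-1}=O(\log^dn)\cdot\Big(g_k+\min\big\{s_k\delta^{d-1},\,f_k/\delta\big\}\Big).
\]
The minimum is at most the weighted geometric mean
\[
(s_k\delta^{d-1})^{1/d}(f_k/\delta)^{1-1/d}=f_k\,(s_k/f_k)^{1/d}.
\]
This is $O(\gamma_k)$, because $s_k/f_k\le2^d$. Lemma~\ref{lem:pass} bounds the remaining term $g_k$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:cut}]
Let $m=|G|$. If $m\le\delta$, return $\Delta$. Otherwise put $\varepsilon=\delta/(4m)$, so that $4<1/\varepsilon\le4r$.

\stitle{Reducing the number of hyperplanes.} Apply Fact~\ref{f:approx} with error $\varepsilon/2$ to obtain a set $Q$ of size $r^{O(1)}$. Put $\eta=\varepsilon|Q|$. Single hyperplanes are ranges, so $1/|Q|\le1/m+\varepsilon/2\le\varepsilon$, and hence $\eta\ge1$.

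A bounded simplex crossed by at most $\eta$ hyperplanes of $Q$ is crossed by at most $2\varepsilon m=\delta/2$ hyperplanes of $G$. It therefore meets at most $\delta/2+d(d+1)\le\delta$ of them. Also, $\dist_G(y,z)\le3\delta$ implies $\dist_Q(y,z)\le13\eta$. Call a simplex {\em peripheral} if it contains a point within $Q$-distance $13\eta$ of $\partial\Delta$. It suffices to subdivide $\Delta$, in time $r^{O(1)}$, into $O(r^d)$ simplices that are each crossed by at most $\eta$ hyperplanes of $Q$, with only $O(r^{d-1})$ of them peripheral.

\stitle{Vertices near the boundary.} We claim that, for an integer $\ell\ge1$,
\begin{equation}\label{eq:zone}
\#\{\text{vertices of $Q$ within $Q$-distance $\ell$ of $\partial\Delta$}\}=O(\ell\,|Q|^{d-1}).
\end{equation}
This is trivial for $\ell>|Q|$. Otherwise we use the argument of Clarkson and Shor~\cite{CS}. For each vertex $v$ being counted, fix $z\in\partial\Delta$ with $\dist_Q(v,z)\le\ell$. With probability $\Omega(\ell^{-d})$, a $1/(\ell+1)$-sample of $Q$ contains the hyperplanes through $v$ and none that strictly separates $v$ from $z$. In that case $v$ is a vertex of a cell of the sample whose closure meets $\partial\Delta$. Apply Fact~\ref{f:zone} to the $d+1$ facet hyperplanes of $\Delta$. It shows that the expected number of such vertices is $O((|Q|/\ell)^{d-1})$, which proves~\eqref{eq:zone}.

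\stitle{A random triangulation.} Put $p=1/\eta$, so that $p|Q|\le4r$. Consider the simplices $\sigma$ that occur in $\mathcal T(R)$ for some $R\subseteq Q$. Let $\kappa(\sigma)$ be the number of hyperplanes of $Q$ that cross $\sigma$, and put $t(\sigma)=1+\lfloor p\kappa(\sigma)\rfloor$. By Fact~\ref{f:tri}, the triangulation of a $q$-sample of $Q$ contains $\sigma$ with probability
\[
\pi_q(\sigma)=q^{|\operatorname{def}(\sigma)|}(1-q)^{\kappa(\sigma)}.
\]
Since $1-p\le(1-p/2)^2$, we have
\begin{equation}\label{eq:decay}
\pi_p(\sigma)=O\big(e^{-t(\sigma)/2}\big)\,\pi_{p/2}(\sigma).
\end{equation}

Suppose that $\sigma$ is peripheral and $t(\sigma)=t$. Then all its corners are within $Q$-distance $13\eta+t\eta+d(d+1)=O(t\eta)$ of $\partial\Delta$. By~\eqref{eq:zone}, the expected number of vertices of a $(p/2)$-sample within this distance is
\[
O(p^d\,t\eta\,|Q|^{d-1})=O(t\,r^{d-1}).
\]
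Its triangulation has, in expectation, $O(r^{d-1})$ further vertices on $\partial\Omega$. By Fact~\ref{f:tri}, the sum of $\pi_{p/2}(\sigma)$ over peripheral $\sigma$ with $t(\sigma)=t$ is thus $O(t\,r^{d-1})$. The sum of $\pi_{p/2}(\sigma)$ over all $\sigma$ is $O(r^d)$. Now use~\eqref{eq:decay} and the convergence of $\sum_tt^{d+1}e^{-t/2}$. For a $p$-sample $R$, the quantity
\[
\Phi(R)=\sum_{\sigma\in\mathcal T(R)}t(\sigma)^d\ +\ r\!\!\sum_{\substack{\sigma\in\mathcal T(R)\\ \sigma\text{ peripheral}}}\!\!t(\sigma)^d
\]
has expectation $O(r^d)$.

\stitle{Derandomizing and refining.} There are $r^{O(1)}$ candidate simplices, and they can be listed by triangulating all subsets of $Q$ of bounded size. To test whether $\sigma$ is peripheral, build the arrangement of $Q$ together with the facet hyperplanes of $\sigma$ and $\Delta$, and examine all pairs of faces. This takes time $r^{O(1)}$. By Fact~\ref{f:tri}, the expectation of $\Phi$ remains an explicit sum of $r^{O(1)}$ products after any membership decisions for $R$ have been fixed. The method of conditional expectations therefore finds a set $R$ with $\Phi(R)=O(r^d)$ in time $r^{O(1)}$.

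For each $\sigma\in\mathcal T(R)$, apply Fact~\ref{f:cut} with parameter $t(\sigma)$ to the hyperplanes of $Q$ that cross $\sigma$. Intersect the resulting simplices with $\sigma\cap\Delta$ and triangulate the full-dimensional intersections. This gives $O(t(\sigma)^d)$ pieces, each crossed by at most $\kappa(\sigma)/t(\sigma)\le\eta$ hyperplanes of $Q$. A piece can be peripheral only if $\sigma$ is. The bound on $\Phi(R)$ now gives both required counts.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:stages}]
We first check the construction. In rule (b), we have $2<t\le2r\le r^2\le|H_\Delta|^\alpha$, because $|H_\Delta|>\delta_{i+1}\ge r^c$. So Fact~\ref{f:shallow} applies. Each child meets at most $\delta_{i+1}/2+d(d+1)\le\delta_{i+1}$ hyperplanes. Let $v\in\Delta$ be a vertex with $\lambda(v)\le k+w$. All points near $v$ have level at most $k+w+d\le\delta_{i+1}$, so the shallow cutting covers a neighborhood of $v$. Hence $v$ belongs to a child. Under rules (a) and (c), the children cover all of $\Delta$. A child that contains a vertex with $|\lambda-k|\le w$ is always kept. This proves the covering assertion.

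Let $N_i=|\Xi_i|$. Let $i_0$ be the first index $i<L$ with $\delta_{i+1}<k+w+d$, and put $i_0=L$ if there is none. Below, $C$ is a sufficiently large constant that depends only on $d$.

\stitle{The stages up to $i_0$.} Here every simplex has at most $Cr^{\fd}$ children. Thus
\begin{equation}\label{eq:early}
N_i\le C^i(n/\delta_i)^{\fd}\qquad(i\le i_0).
\end{equation}
The definition of $i_0$ and~\eqref{eq:L} give $\delta_{i_0}=O(k\,r^{c+1})$. Since $d-1-\fd=\cd-1$, we obtain
\begin{equation}\label{eq:start}
N_{i_0}\delta_{i_0}^{d-1}\le C^{i_0}n^{\fd}\delta_{i_0}^{\cd-1}=O^*(T).
\end{equation}

\stitle{The later stages.} Let $i_0\le i<L$ and $\delta=\delta_{i+1}$. We have $r^c\le\delta<2k+2d$. For large $n$, this implies $8C_0\log n\le\delta\le4k$. Choose a maximal family of cells of level $k$ with pairwise distances greater than $\delta$. Mark one point in each of them, avoiding the boundaries of all simplices of $\Xi_i$. By Lemma~\ref{lem:pack}, there are $O(\gamma_k\log^dn/\delta^{d-1})$ marked points. Each lies in at most one simplex of $\Xi_i$, and such a simplex has $O(r^d)$ children.

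Now let $\Delta\in\Xi_i$ contain no marked point, and let $y$ be a point of a kept child of $\Delta$. The rule for keeping a child gives $|\lambda(y)-k|\le w+\delta\le2\delta$. So $y$ is within distance $2\delta$ of a cell of level $k$. By maximality, it is within distance $3\delta$ of a marked point $x$. As $x\notin\Delta$, the segment $yx$ meets $\partial\Delta$ at a point $z$, and
\[
\dist_{H_\Delta}(y,z)\le\dist(y,x)\le3\delta.
\]
Under rule (c), Lemma~\ref{lem:cut} shows that $\Delta$ has $O(r^{d-1})$ kept children. Under rule (a) it has at most one. Therefore
\[
N_{i+1}\le Cr^{d-1}N_i+Cr^d\,\gamma_k\log^dn/\delta_{i+1}^{d-1}.
\]
Multiplying by $\delta_{i+1}^{d-1}$ gives
\[
N_{i+1}\delta_{i+1}^{d-1}\le C\,N_i\delta_i^{d-1}+Cr^d\gamma_k\log^dn.
\]
We iterate this at most $\sqrt{\log n}$ times, starting from~\eqref{eq:start}. The result is
\begin{equation}\label{eq:late}
N_i\delta_i^{d-1}=O^*(T+\gamma_k)\qquad(i_0\le i\le L).
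\end{equation}

\stitle{Running time.} Processing stage $i$ takes time $N_i\delta_i\,r^{O(1)}$. For $i\le i_0$, this is $O^*(n^{\fd})=O^*(T)$ by~\eqref{eq:early}, since $\fd\ge1$. For $i\ge i_0$, it is $O^*(T+\gamma_k)$ by~\eqref{eq:late}, since $d-1\ge1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:belt}]
It suffices to treat $d\le w\le k+d$. A simplex of $\Xi_L$ contains at most $\delta_L^d$ vertices of $H$. By Lemma~\ref{lem:stages} and~\eqref{eq:L},
\begin{equation}\label{eq:belt}
\sum_{|j-k|\le w}v_j\le|\Xi_L|\,\delta_L^d=O^*\big(w(T+\gamma_k)\big).
\end{equation}
With $w=d$, this gives $f_k\le M(T+\gamma_k)$ for some $M=2^{O(\sqrt{\log n})}$. If $\gamma_k\le T$, then $f_k\le2MT$. Otherwise
\[
f_k\le2M\,s_k^{1/(d+1)}f_k^{\,d/(d+1)},
\]
which says that $f_k\le(2M)^{d+1}s_k$. In both cases,
\begin{equation}\label{eq:f}
f_k=O^*(s_k+T),\qquad \gamma_k\le\max(s_k,f_k)=O^*(s_k+T).
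\end{equation}
Substituting this into~\eqref{eq:belt} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:alg}]
Build the stages with $w=d$, so that $\delta_L=r^{O(1)}$. For each $\Delta\in\Xi_L$, compute the vertices defined by $d$-subsets of $H_\Delta$ and retain those that lie in $\Delta$. For each such vertex $v$, one scan of $H_\Delta$ gives $\lambda(v)$ and the sum of the data points in $B(v)$. Keep the middle vertices, and remove repetitions by sorting. By Lemma~\ref{lem:stages} and~\eqref{eq:f}, this finds all middle vertices in time $O^*(s_k+T)$.

The lower $k$-sets are exactly the sets $B(v)\cup J$, where $v$ is a middle vertex and $J$ consists of $k-\lambda(v)$ of the hyperplanes through $v$. Each middle vertex therefore yields $O(1)$ records.

Two different $j$-sets have different coordinate sums. Indeed, among all subsets of size $j$, a $j$-set uniquely minimizes the sum of a linear function that separates it from its complement. Sorting the records by their sums thus removes all duplicates. To list all $k$-sets, run the algorithm on the reflected data as well, undo the reflection, and merge the two lists in the same way.

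Finally, every face of the $k$-level has a middle vertex. The $O(1)$ faces at a vertex, and the incidences among them, can be read off from its level and its $d$ hyperplanes. A face is determined by the hyperplanes that contain it and the set of hyperplanes strictly below it. By the previous paragraph, the latter set is determined by its size and its sum. Sorting these keys of constant size identifies the copies of each face that were found at different vertices. This assembles the $k$-level in $O(f_k\log n)$ further operations.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Reflection sends a cell of level $j$ to a cell of level $n-j$. It sends a vertex of level $j$ to a vertex of level $n-d-j$. It therefore exchanges $k$ with $n-k$, preserves the set of middle vertices, and shifts a window of vertex levels by $d$. So we may assume $\tau n\le k\le n/2$. Then $T\le n^{d-1}$.

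We claim that
\begin{equation}\label{eq:lower}
n^{d-1}=O^*(s_k).
\end{equation}
There is nothing to prove if $s_k\ge n^{d-1}$. Otherwise~\eqref{eq:f} gives $f_k=O^*(n^{d-1})$. Apply Lemma~\ref{lem:local} with $\rho=k$, so that $p=O(\log n/n)$. Then $f_kp^d\le1/4$ for large $n$, and hence $g_k=\Omega(n^{d-1}/\log^{d-1}n)$. Lemma~\ref{lem:pass} gives $s_k=\Omega(g_k^{d+1}/f_k^d)$, and~\eqref{eq:lower} follows.

Theorem~\ref{thm:alg} and~\eqref{eq:lower} give the time bound $O^*(s)$. This is $s^{1+o(1)}$, because $s\ge n^{d-1-o(1)}$.

For $w\le k+d$, the bound on $\sum v_j$ follows from Theorem~\ref{thm:belt} and~\eqref{eq:lower}. For larger $w$, that sum is at most $n^d=O(w\,n^{d-1})=O^*(ws_k)$. The bound on $\sum s_j$ follows from $s_j\le2^d(v_{j-d}+\dots+v_j)$, using the window of half-width $w+d$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:app}]
For the first part, translate the data so that their mean is zero. The cost of the clustering in which one cluster is a set $S$ of $k$ points equals
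\[
\sum_p\|p\|^2-\Big(\frac1k+\frac1{n-k}\Big)\Big\|\sum_{p\in S}p\Big\|^2.
\]
We must therefore maximize a convex function of the sum of $S$. The maximum is attained at a vertex of the convex hull of all sums of $k$ data points. Such a vertex minimizes a generic linear function, so it is the sum of a $k$-set. It suffices to scan the records.

For the second part, some optimal hyperplane passes through $d$ data points and has at most $n/2$ points strictly on either side~\cite{KM}. Its dual vertex has level between $\lceil n/2\rceil-d$ and $\lfloor n/2\rfloor$, so it is a middle vertex. The square of its objective value can be computed in constant time from the number and the sum of the points below it, together with the sum of all points. It suffices to scan the middle vertices.
\end{proof}

\section{Pseudocode}\label{app:code}

\noindent{\bf Algorithm} \Alg

\noindent{\bf Input:} $n$ points in general position in $\R^d$, and $1\le k\le n/2$.

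\noindent{\bf Output:} The lower $k$-sets with their coordinate sums.

\begin{enumerate}
\item Form the dual hyperplanes $H$. Set $w=d$, compute $r$, $\delta_i$ and $L$, and set $\Xi_0=\{\Omega\}$.
\item For $i=0,\dots,L-1$ and each $\Delta\in\Xi_i$:
\begin{enumerate}
\item[i.] Form the children of $\Delta$ by the first applicable rule among (a), (b) and (c).
\item[ii.] Scan $H_\Delta$ to obtain the list, the count and the sum of each child $\Delta'$.
\item[iii.] Put $\Delta'$ in $\Xi_{i+1}$ if $b_{\Delta'}\le k+w$ and $b_{\Delta'}+|H_{\Delta'}|\ge k-w$.
\end{enumerate}
\item For each $\Delta\in\Xi_L$ and each vertex $v\in\Delta$ of $H_\Delta$ with $k-d\le\lambda(v)\le k$, create a record for every set $B(v)\cup J$ of size $k$, where $J$ consists of hyperplanes through $v$.
\item Sort the records by their sums and return one record for each distinct sum.
\end{enumerate}

\end{document}
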